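\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Sign}{Sign}
\newcommand{\eps}{\varepsilon}
\newcommand{\hb}{\widehat\beta}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\cU}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\fm}{\mathfrak m}
\newcommand{\sd}{\mathsf d}
\newcommand{\sW}{\mathsf W}

\title{Exponential mixing for a singular conserved phase field system\\ with sliding mode feedback and localized thermal noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
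\maketitle

\begin{abstract}
We study a conserved phase field system in a smooth bounded domain of dimension at most three, with a sliding mode feedback of gain $\rho>0$ acting on the internal energy. The potential has a bounded domain and is of class $C^2$ near the mean value of the phase; the logarithmic and double obstacle potentials are admitted. Only the energy balance is perturbed by noise. The noise is white in time, regular in space and supported in an arbitrary open set $\omega$, and its profiles span a dense subspace of $L^2(\omega)$. We prove that an invariant probability measure exists if and only if $\rho$ exceeds an explicit threshold. In that case it is unique for the given mass and exponentially mixing. This remains true if only finitely many, but sufficiently many, Brownian motions are kept. When all are kept, the invariant measure has full support and does not charge the sliding manifold, and we find the exact asymptotics of the mean distance from the manifold as $\rho\to\infty$.

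\medskip
\noindent\textbf{AMS (MOS) subject classification:} 60H15, 37A25, 35K86, 93B12, 80A22.
\end{abstract}

\section{Introduction}
Phase separation in an alloy whose temperature varies is commonly described by coupling the Cahn--Hilliard equation with an energy balance \cite{Cag}. Colturato \cite{Col} added a maximal monotone feedback to this balance. On a bounded time interval, for regular data and bounded sources, he showed that the law $\rho\Sign$ with $\rho$ large brings the internal energy to a prescribed profile in finite time and holds it there. Related results on sliding mode control (SMC) can be found in \cite{BCGMR,CGM,CM}.

The purpose of SMC is to reject disturbances, and these results cover disturbances which the gain dominates. Here we ask what the closed loop does in the long run under a white noise disturbance, which no gain dominates, but which may be as weak and as localized as one likes. We consider
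\begin{gather}
d(\chi+\ell\varphi)-\Delta\chi\,dt+\rho\sigma\,dt=f\,dt+\sum_{j=1}^N b_j\,dB_j,\qquad \sigma\in\Sign(\chi+\ell\varphi-\kappa^*),\label{i1}\\
\partial_t\varphi=\Delta\mu,\qquad \mu=-\nu\Delta\varphi+\xi+\pi(\varphi)-\gamma\chi,\qquad \xi\in\beta(\varphi),\label{i2}
\end{gather}
with homogeneous Neumann conditions for $\chi,\varphi,\mu$. The unknowns are the relative temperature $\chi$, the order parameter $\varphi$ and the chemical potential $\mu$. The operator $\Sign$ is the subdifferential of the norm of $L^2(\Omega)$, and the target $\kappa^*$ and the source $f$ do not depend on time. The $B_j$ are independent Brownian motions, and the profiles $b_j$ vanish outside an open set $\omega$. The mean value $m_0$ of $\varphi$ is conserved. The potential is $\mathcal W=\hb+\widehat\pi$, where $\beta=\partial\hb$ and $\pi=\widehat\pi'$, and its convex part $\hb$ confines $\varphi$ to $[-1,1]$.

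Without noise, the closed loop may remember its initial state forever. For example, let $f=\kappa^*=0$. Every critical point, under the mass constraint, of
\[
\int_\Omega\Big(\frac\nu2|\nabla\varphi|^2+\mathcal W(\varphi)+\frac{\gamma\ell}2\varphi^2\Big)
\]
gives an equilibrium on the sliding manifold as soon as $\rho\ge\ell\|\Delta\varphi\|_{L^2}$. There are several critical points if $\mathcal W''(m_0)+\gamma\ell<0$ and $\nu$ is small.

We prove that the noise erases this memory, however large the gain is. Assume that $\mathcal W$ is $C^2$ near $m_0$ and that the $b_j$ are regular and span a dense subspace of $L^2(\omega)$. Then, for $N=\infty$ and for all large finite $N$, a stationary law exists exactly when
\[
\rho>\rho_*:=|\Omega|^{-1/2}\Big|\int_\Omega f\Big| .
\]
It is then unique for the given mass, and it attracts the laws of all solutions at an exponential rate. For $N=\infty$ the mean distance from the sliding manifold is asymptotic to $(2\rho)^{-1}\sum_j\|b_j\|_{L^2}^2$, while every admissible phase distribution lies in the support. Polynomial potentials are not covered, and neither the rate nor the least admissible $N$ is explicit.

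For the stochastic Cahn--Hilliard equation with reflection or with a logarithmic potential, ergodicity was proved in one dimension in \cite{DZ,DG,GM}. There the noise acts directly on the phase, and on all, or all low, nonconstant Fourier modes. Noise which reaches some unstable directions only through the dynamics is treated in \cite{Hai,HM,FGRT,KNS}. Mixing under spatially localized noise was proved by Shirikyan \cite{Shi} for bounded forces. The work closest to ours is that of Liu, Xiang and Zhang \cite{LXZ}, who treat localized white noise for the one-dimensional cubic Allen--Cahn equation by Malliavin calculus and quasi-static deformations. In \eqref{i1}--\eqref{i2} the dimension may be three, the noise is absent from the phase equation, and both equations may be variational inequalities, so that a differentiable flow is not available. We know of no earlier mixing theorem in such a situation.

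The proof has three ingredients. First, we show that a heat source in $\omega$ can bring the system close to any state. A rapidly oscillating temperature presses $\varphi$ against the constraint on a fine array of layers and then dies out, and the reaction of the constraint moves the local average of $\varphi$ towards a chosen profile. The test functions are inspired by the ``strange term'' of Cioranescu and Murat \cite{CiMu}. For earlier controllability results, see \cite{ABDK,GP} on nonconserved systems with regular potentials and \cite{HMT} on controls in the Cahn--Hilliard equation itself.

Second, near a constant phase and away from the sliding manifold the system is smooth, and its linearization is almost surely approximately controllable. The feedback puts a nonlocal term into the adjoint system. We remove it by a quadratic variation argument in the spirit of \cite{MP}, and then prove unique continuation by a Carleman estimate. The factorization of the fourth order operator used there is akin to the one in \cite{LR}.

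Third, two nearby solutions can be brought closer by an arbitrarily small factor, with a probability that does not depend on the factor. Outside this event we use only the Lipschitz estimate that comes from monotonicity. This step adapts the control-based couplings of \cite{Shi,KNS}, the generalized couplings of \cite{BKS} and the weak Harris theorem of \cite{HMS}.

Section 2 contains the assumptions and the statements, and Section 3 the well-posedness and the a priori estimates. Sections 4--7 prove exponential mixing. In Section 8 we show that the threshold is sharp and examine what is left of the sliding mode.

\section{Main results}
\subsection{Preliminary assumptions}
Let $\Omega\subset\mathbb R^d$, $d\le3$, be open, bounded, connected and smooth, and let $\omega\subseteq\Omega$ be open and nonempty. We set
\[
H=L^2(\Omega),\qquad V=H^1(\Omega),\qquad W=\{v\in H^2(\Omega):\ \partial_{\mathbf n}v=0\text{ on }\partial\Omega\},
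\]
and write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the inner product of $H$. We assume that
\begin{gather}
\ell,\nu,\gamma,\rho>0,\qquad f\in H,\qquad\kappa^*\in W,\qquad \pi:\mathbb R\to\mathbb R\text{ is Lipschitz continuous},\label{h1}\\
\hb:\mathbb R\to[0,+\infty]\text{ is convex and l.s.c.},\qquad\hb(0)=0,\qquad\overline{D(\hb)}=[-1,1].\label{h2}
\end{gather}
We fix the mass $m_0$ in the interior of a compact interval $I_0\subset(-1,1)$ such that
\begin{equation}\label{h3}
\beta\text{ is single-valued on }I_0,\qquad \beta+\pi\in C^1(I_0).
\end{equation}
The logarithmic and the double obstacle potentials satisfy \eqref{h2}--\eqref{h3} for every $m_0\in(-1,1)$. As for the noise, we assume that
\begin{equation}\label{h4}
\begin{gathered}
b_j\in W,\qquad b_j=0\text{ outside }\omega,\qquad \sum_{j\ge1}\|b_j\|_W^2<\infty,\\
\operatorname{span}\{b_j\}\text{ is dense in }L^2(\omega),\qquad b_1\text{ is not constant}.
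\end{gathered}
\end{equation}
The last condition only concerns the numbering.

\subsection{Operators and spaces}
\paragraph{The operators $m$ and $\cN$.}
We denote by $\Delta:V\to V^*$ the Neumann Laplacian and by $m(v)$ the mean value of $v\in V^*$. Let $V_0$ and $V_0^*$ be the subspaces of $V$ and $V^*$ on which $m$ vanishes, and let $\cN:V_0^*\to V_0$ be the inverse of $-\Delta$. We use the Hilbert norm
\[
\|v\|_*^2=\|\nabla\cN(v-m(v))\|^2+m(v)^2
\]
on $V^*$. Note that $\|z\|^2\le\|z\|_*\|\nabla z\|$ for $z\in V_0$.

\paragraph{The operator $\Sign$.}
We have $\Sign(v)=v/\|v\|$ for $v\ne0$, and $\Sign(0)$ is the closed unit ball of $H$.

\paragraph{The state space.}
With $c_0=\ell^2/\nu$, we set
\[
K=\{\varphi\in H:\ |\varphi|\le1,\ m(\varphi)=m_0\},\qquad X=H\times K,\qquad\|(\kappa,\varphi)\|_X^2=\|\kappa\|^2+c_0\|\varphi\|_*^2 .
\]
The set $K$ is compact in $V^*$, and $X$ is a Polish space. The set $K_{\rm reg}$ of all $\psi\in K\cap W\cap C^\infty(\overline\Omega)$ with $\|\psi\|_\infty<1$ is dense in $K$, as one sees by approximating $\varphi$ with $m_0+(1-s)e^{s\Delta}(\varphi-m_0)$.

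\paragraph{The paths.}
Let $\cH_T$ be the space of finite sums $\sum_jh_j(t)b_j$ with $h_j\in H^1(0,T)$ and $h_j(0)=0$. Let $\cC_T$ be its closure in $C([0,T];W)$, with norm $\|\cdot\|_{\cC}$. For $1\le N\le\infty$, let $\sW_N$ be the law on $\cC_T$ of $w^N=\sum_{j\le N}b_jB_j$. The Gaussian measure $\sW_\infty$ has full support, and $\sW_N\to\sW_\infty$ weakly. Hence
\begin{equation}\label{port}
\liminf_{N\to\infty}\sW_N(G)\ge\sW_\infty(G)>0\qquad\text{for every nonempty open }G\subseteq\cC_T.
\end{equation}

\subsection{Setting of the problem and results}
As in \cite{Col}, we use the variable $\kappa=\chi+\ell\varphi-\kappa^*$, and we put $f^*=f+\Delta\kappa^*$. Given $y\in X$ and $w\in\cC_T$, Problem $(P)$ consists in finding
\[
(\kappa,\varphi)\in C([0,T];X)\cap L^2(0,T;V\times W),\qquad \kappa-w\in H^1(0,T;V^*),
\]
with $(\kappa,\varphi)(0)=y$, together with $\sigma,\mu,\xi$, such that
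\begin{equation}\label{reg}
\varphi\in H^1(s,T;V^*),\qquad\mu\in L^2(s,T;V),\qquad\xi\in L^2(s,T;H)\qquad\text{for all }s>0
\end{equation}
and, for almost every time,
\begin{gather}
\partial_t(\kappa-w)=\Delta\kappa-\ell\Delta\varphi+f^*-\rho\sigma,\qquad\sigma\in\Sign(\kappa),\label{p1}\\
\partial_t\varphi=\Delta\mu,\qquad\mu=-\nu\Delta\varphi+\xi+\pi(\varphi)-\gamma\chi,\qquad\xi\in\beta(\varphi),\label{p2}
\end{gather}
where $\chi=\kappa+\kappa^*-\ell\varphi$.

\begin{theorem}[Well-posedness]\label{T1}
Assume \eqref{h1}--\eqref{h4}. Problem $(P)$ has a unique solution $(\kappa,\varphi)(t)=S_t(y,w)$, and for $t\le T$
\begin{equation}\label{cd}
\|S_t(y,w)-S_t(y',w')\|_X^2\le C_T\big(\|y-y'\|_X^2+\|w-w'\|_{\cC}+\|w-w'\|_{\cC}^2\big).
\end{equation}
For $t>0$, the map $S_t$ sends bounded subsets of $X\times\cC_T$ to relatively compact subsets of $X$.
\end{theorem}

By uniqueness and the independence of increments, $P_t^NF(y)=\E F(S_t(y,w^N))$ defines a Feller Markov semigroup on $X$. We write $P^N_t(y,\cdot)$ for its transition probabilities, and $\|F\|_L$ for the sum of $\sup|F|$ and the Lipschitz constant of $F$.

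\begin{theorem}[Exponential mixing and critical gain]\label{T2}
Assume \eqref{h1}--\eqref{h4} and let $\rho_*=|\Omega|^{1/2}|m(f)|$.
\begin{enumerate}
\item[(i)] If $\rho>\rho_*$, there are $N_*\in\mathbb N$ and $C,c>0$ with the following property. For $N_*\le N\le\infty$, the semigroup $P_t^N$ has a unique invariant probability measure $\fm$, and
\begin{equation}\label{mix}
\Big|P_t^NF(y)-\int_XF\,d\fm\Big|\le Ce^{C\|\kappa\|-ct}\|F\|_L
\end{equation}
for all $y=(\kappa,\varphi)\in X$, all $t\ge0$ and all bounded Lipschitz functions $F:X\to\mathbb R$.
\item[(ii)] If $\rho\le\rho_*$, there is no invariant probability measure, for any $1\le N\le\infty$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Sliding mode under noise]\label{T3}
Assume \eqref{h1}--\eqref{h4}, $N=\infty$ and $\rho>\rho_*$, and let $\fm_\rho$ be the invariant measure. Then the support of $\fm_\rho$ is the whole of $X$, the sliding manifold $\{\kappa=0\}$ has measure zero, and
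\begin{equation}\label{asy}
\lim_{\rho\to\infty}\rho\int_X\|\kappa\|\,d\fm_\rho=\frac12\sum_{j\ge1}\|b_j\|^2 .
\end{equation}
\end{theorem}

\section{Well-posedness and a priori estimates}
\paragraph{Continuous dependence.}
We adapt \cite[Section 7]{Col}. Let $k,z,\widetilde w$ be the differences of $\kappa,\varphi,w$ for two solutions. We test the difference of \eqref{p1} by $k-\widetilde w$ and that of \eqref{p2} by $c_0\cN z$. By monotonicity, the term containing $\beta$ is nonnegative and the term containing $\Sign$ is at least $-2\rho\|\widetilde w\|$. Since $c_0\nu=\ell^2$ and $\|z\|^2\le\|z\|_*\|\nabla z\|$, we get
\begin{multline}\label{diff}
\frac12\frac d{dt}\big(\|k-\widetilde w\|^2+c_0\|z\|_*^2\big)+\frac14\|\nabla k\|^2+\frac{\ell^2}4\|\nabla z\|^2\\
\le C\big(\|k-\widetilde w\|^2+\|z\|_*^2+\|\widetilde w\|_V^2+\|\widetilde w\|\big).
\end{multline}
The Gronwall lemma gives \eqref{cd}, the same bound in $L^2(0,T;V\times V)$, and uniqueness.

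\paragraph{First and second a priori estimates.}
We test \eqref{p2} by $\cN(\varphi-m_0)$ and by $\varphi$. Using $|\varphi|\le1$, the Poincar\'e inequality and $(\xi,\Delta\varphi)\le0$, we find, with constants independent of $\rho$,
\begin{gather}
\frac12\frac d{dt}\|\varphi-m_0\|_*^2+\nu\|\nabla\varphi\|^2+\int_\Omega\hb(\varphi)\le C(1+\|\nabla\kappa\|),\label{e1}\\
\frac d{dt}\|\varphi\|^2+\nu\|\Delta\varphi\|^2\le C(1+\|\kappa\|^2).\label{e2}
\end{gather}

\paragraph{Conclusion of the proof of Theorem \ref{T1}.}
Let $y\in H\times K_{\rm reg}$ and $w\in\cH_T$. The existence theorem of \cite{Col}, whose proof does not depend on the dimension, applies with the source $f+\partial_tw\in L^2(0,T;H)$. It gives a solution satisfying \eqref{reg} with $s=0$.

For general data we approximate. By \eqref{diff}, the approximate solutions converge in $C([0,T];X)\cap L^2(0,T;V\times V)$. Thus $\gamma\chi-\pi(\varphi)$ is bounded in $L^2(0,T;V)$. By \eqref{e1}--\eqref{e2}, $\hb(\varphi)$ is bounded in $L^1$ and $\varphi$ in $L^2(0,T;W)$. Testing \eqref{p2} by $t\cN\partial_t\varphi$, as in \cite[Th\'eor\`eme 3.6]{Bre}, bounds $\varphi$ in $H^1(s,T;V^*)$. The second to fifth estimates of \cite[Section 4]{Col} then bound $\mu$ and $\xi$ in the spaces \eqref{reg}. We pass to the limit by the maximal monotonicity of $\beta$ and $\Sign$.

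Finally, for bounded data, \eqref{cd} and \eqref{e2} show that $\kappa-w$ solves a heat equation with a right-hand side bounded in $L^2(0,T;H)$. So $\kappa(t)$ is bounded in $V$ for each $t>0$, and the compactness assertion follows. \qed

\paragraph{Third a priori estimate.}
Let $w=w^N$ and $Q=\sum_{j\ge1}\|b_j\|^2$. It\^o's formula \cite{LiRo} gives
\begin{equation}\label{ito}
\frac12d\|\kappa\|^2=\Big(-\|\nabla\kappa\|^2+\ell(\nabla\varphi,\nabla\kappa)+(f^*,\kappa)-\rho\|\kappa\|+\frac12\sum_{j\le N}\|b_j\|^2\Big)dt+(\kappa,dw^N).
\end{equation}
Since $m(f^*)=m(f)$, we have $(f^*,\kappa)\le\rho_*\|\kappa\|+C\|\nabla\kappa\|$. We put $Y=(1+\|\kappa\|^2+c_0\|\varphi-m_0\|_*^2)^{1/2}$ and add $c_0$ times \eqref{e1}. This yields
\begin{equation}\label{e3}
\frac12dY^2+\Big(\frac14\|\nabla\kappa\|^2+\frac{\ell^2}2\|\nabla\varphi\|^2+(\rho-\rho_*)\|\kappa\|\Big)dt\le C\,dt+(\kappa,dw^N),
\end{equation}
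with $C$ independent of $\rho$ and $N$.

Assume $\rho>\rho_*$ and set $\rho_1=\min\{1,\rho-\rho_*\}$. As $\|\kappa\|\le Y\le\|\kappa\|+C$, we have $dY\le(C/Y-\rho_1)\,dt+dM$, where $M$ is a martingale with $d\langle M\rangle\le Q\,dt$. Hence the drift of $\cV=\exp(\rho_1Y/Q)$ is at most
\[
\frac{\rho_1}Q\,\cV\Big(\frac CY-\frac{\rho_1}2\Big)\le-c\cV+C.
\]
By localization and Fatou's lemma,
\begin{equation}\label{lyap}
P_t^N\cV\le e^{-ct}\cV+K_0.
\end{equation}
The constants depend on $\rho$ only through $\rho_1$, and do not depend on $N$.

By \eqref{lyap} and the compactness of $S_1$, the family $\{P_t^N(y,\cdot)\}_{t\ge1}$ is tight. The Krylov--Bogoliubov theorem therefore provides an invariant measure. Every invariant measure $\fm$ satisfies
\begin{equation}\label{mom}
\int_X\cV\,d\fm\le K_0 .
\end{equation}
Indeed, $\int\min\{\cV,n\}\,d\fm\le\int\min\{e^{-ct}\cV+K_0,n\}\,d\fm$, and we let first $t$ and then $n$ tend to infinity.

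\section{Mixing - Steering the phase by the temperature}
We call $\varphi\in C([0,\tau];K)$ a \emph{phase driven by} $F\in L^2(0,\tau;H)$ if it solves \eqref{p2}, with the regularity required in $(P)$, when $\gamma\chi-\pi(\varphi)$ is replaced by $F$. Its initial value is arbitrary. Let $v:[0,\tau]\to W$ be Lipschitz continuous, with $m(v)=m_0$ and $\sup|v|<1$, and put $z=\varphi-v$. Then $|z|\le2$, and testing by $\cN z$ gives
\begin{equation}\label{evi}
\frac12\frac d{dt}\|z\|_*^2+\nu\|\nabla z\|^2\le(F+\nu\Delta v,z)-(\partial_tv,z)_*+\int_\Omega\hb(v).
\end{equation}
We set $c_\Omega=4|\Omega|^{1/2}$.

\begin{lemma}\label{pulse}
Let $\psi\in K_{\rm reg}$. Every $D>0$ has the following property. For each $\eta>0$ there are $\tau\in(0,\eta]$ and $g\in H$, with $\|e^{\tau\Delta}g\|\le\eta$, such that
\begin{equation}\label{att}
\|\varphi(\tau)-\psi\|_*^2\le D+c_\Omega\int_0^\tau\|R\|\,dt
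\end{equation}
for every $R\in L^2(0,\tau;H)$ and every phase $\varphi$ driven by $e^{t\Delta}g+R$.
\end{lemma}

\begin{proof}
Call $D$ attainable if it has this property. Large numbers are attainable with $g=0$. We must show that the infimum $D_*$ of the attainable numbers is zero. Fix $\delta\in(0,1/12]$ with $\|\psi\|_\infty\le1-8\delta$, and let $0<\eps\le\delta$.

\emph{Step 1: a periodic profile.} All functions of $r$ are $1$-periodic and are described for $|r|\le1/2$. Let $\Theta_1(s,r)$ solve $\partial_s\Theta_1=\partial_r^2\Theta_1$, with a smooth initial value of zero mean such that
\[
-\delta\le\Theta_1(0,\cdot)\le1,\qquad\Theta_1(0,0)=1,\qquad\Theta_1(0,r)\le0\quad\text{for }|r|\ge\eps.
\]
Then $-\delta\le\Theta_1\le1$ for all $s$. Set
\[
\Theta_2(s,r)=e^{-M^2s}\cos Mr,\qquad k(s)=(2e^{-M^2s}-1)^+.
\]
Here $\cos Mr$ is $1$-periodic, and $M$ is so large that $|\Theta_1(s,\cdot)-\Theta_1(0,\cdot)|\le\eps$ whenever $k(s)>0$.

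Let $\Lambda\ge0$ be smooth, with mean $1$, and supported where $|r|\le\eps$, $\Theta_1(0,r)\ge1-\eps$ and $\cos Mr\ge1-\eps$. Let $\Gamma$ be the periodic convolution of $\Lambda$ with $1-6|r|+6r^2$. It has zero mean and satisfies
\[
-\Gamma''=12(\Lambda-1),\qquad|\Gamma|\le1,\qquad\Gamma(r)\ge1-12\eps\quad\text{for }|r|\le\eps.
\]
We define
\[
U(s,x,r)=(1-\psi(x)-\delta-3\eps)\Theta_1+2\delta\Theta_2,\qquad Z=\psi+U-\delta k\Gamma,
\]
and claim that
\begin{equation}\label{cell}
|Z|\le1-2\eps\quad\text{everywhere},\qquad Z\ge1-8\eps\quad\text{where }k(s)\Lambda(r)>0.
\end{equation}
The coefficient of $\Theta_1$ lies in $[0,2]$, and $2\Theta_2\le1+k$. So $Z\le1-3\eps+\delta k(1-\Gamma)$, which is at most $1-2\eps$ if $k=0$ or $|r|\le\eps$. In the remaining case $\Theta_1\le\eps$, and $Z\le\psi+5\delta\le1-3\delta$. Also $Z\ge\psi-5\delta\ge-1+3\delta$. Where $k\Lambda>0$ we have $\Theta_1\ge1-2\eps$ and $2\Theta_2\ge1+k-2\eps$, whence $Z\ge1-7\eps-2\delta\eps$. This proves \eqref{cell}.

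\emph{Step 2: one pulse.} Let $\Omega_0\Subset\Omega$ be a finite union of cubes of a grid $n_0^{-1}\mathbb Z^d$, with $|\Omega\setminus\Omega_0|\le\eps$. Take $\zeta\in C_c^\infty(\Omega;[0,1])$ equal to $1$ on $\Omega_0$. For a large multiple $n$ of $n_0$, set
\begin{gather*}
\theta_n(t)=e^{t\Delta}\big[\zeta\,U(0,x,nx_1)\big],\qquad g_n=-\nu\Delta\theta_n(0),\\
u_n=\theta_n-\delta k(n^2t)\,\zeta\,\Gamma(nx_1),\qquad v=\psi+u_n-m(u_n).
\end{gather*}
In this step $C$ may depend on all the previous choices, but not on $n$, $\tau\le1$, $R$ or $\varphi$.

The function $\zeta U(n^2t,x,nx_1)$ has compact support in $\Omega$ and solves the heat equation up to an error bounded by $Cne^{-n^2t}$. By the maximum principle, it differs from $\theta_n$ by at most $C/n$. Next, if $\phi\in C^1_c(\Omega)$ and $P$ is smooth and periodic with zero mean, integration by parts gives $\|\phi P(nx_1)\|_*\le C/n$. We also have $\|\partial_t\theta_n\|_*=\|\nabla\theta_n\|$ and $\int_0^\infty\|\nabla\theta_n\|^2\,dt\le C$. Consequently
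\begin{equation}\label{small}
\|\theta_n(t)\|_*+\|u_n(t)\|_*\le\frac Cn,\qquad\int_0^\tau\|\partial_tv\|_*\,dt\le C\Big(\sqrt\tau+\frac1n\Big).
\end{equation}
In particular $v=(1-\zeta)\psi+\zeta Z(n^2t,x,nx_1)+O(1/n)$ uniformly. Write $k_n=k(n^2t)$ and $\Lambda_n=\Lambda(nx_1)$. For large $n$, \eqref{cell} gives $|v|\le1-\eps$ everywhere, and $v\ge1-9\eps$ in $\Omega_0$ where $k_n\Lambda_n>0$. Moreover,
\begin{equation}\label{force}
e^{t\Delta}g_n+\nu\Delta v=12\nu\delta n^2k_n\,\zeta(\Lambda_n-1)+O(1+nk_n).
\end{equation}

Let $\varphi$ be driven by $e^{t\Delta}g_n+R$, put $z=\varphi-v$, and consider a time with $k_n>0$. On $\Omega_0\cap\{\Lambda_n>0\}$ the constraint $|\varphi|\le1$ gives $-2\le z\le9\eps$, and therefore $z\le-z^2/2+18\eps$. For large $n$ we have $\int_{\Omega\setminus\Omega_0}\zeta\Lambda_n\le2\eps$. As $m(z)=0$, it follows that
\[
\big(\zeta(\Lambda_n-1),z\big)=(\zeta\Lambda_n,z)+(1-\zeta,z)\le-\frac12\int_{\Omega_0}\Lambda_nz^2+(18|\Omega|+6)\eps.
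\]
On a segment $J$ of length $1/n$ parallel to the $x_1$ axis, $n\Lambda_n$ is a probability density. Hence
\[
\int_Jz^2\le2\int_J\Lambda_nz^2+\frac2{n^2}\int_J|\partial_1z|^2.
\]
Since $\Omega_0$ is a union of such segments, we obtain
\begin{equation}\label{coer}
\big(\zeta(\Lambda_n-1),z\big)\le-\frac14\|z\|^2+\frac1{2n^2}\|\nabla z\|^2+(18|\Omega|+7)\eps.
\end{equation}

We insert \eqref{force} and \eqref{coer} in \eqref{evi}. The gradient term is absorbed, because $6\delta k_n\le1$. Let $\lambda_1$ be the first positive eigenvalue of $-\Delta$, so that $\|z\|^2\ge\lambda_1\|z\|_*^2$. With $c_1=4(18|\Omega|+7)/\lambda_1$ and $c_2=6\nu\delta\lambda_1$, we find
\[
\frac d{dt}\|z\|_*^2\le-c_2n^2k_n\big(\|z\|_*^2-c_1\eps\big)+c_\Omega\|R\|+C\big(1+nk_n+\|\partial_tv\|_*\big).
\]
We integrate over $(\tau',\tau)$ and use \eqref{small}. With $I=c_2\int_{n^2\tau'}^{n^2\tau}k\,ds$, this gives
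\begin{equation}\label{step}
\|\varphi(\tau)-\psi\|_*^2\le e^{-I}\|\varphi(\tau')-\psi\|_*^2+(1-e^{-I})c_1\eps+c_\Omega\int_{\tau'}^\tau\|R\|\,dt+C\Big(\sqrt\tau+\frac1n\Big).
\end{equation}

\emph{Step 3: superposition of pulses.} Let $q=\exp(-c_2\int_0^\infty k\,ds)<1$, and let $D$ be attainable. We choose first $\tau$ small, then $n$ large, and then $\eta'<\tau$ small. Let $(\tau',g')$ correspond to $D$ and $\eta'$, and set $g=g'+g_n$. By \eqref{small},
\[
\|e^{\tau\Delta}g\|\le\eta'+C\tau^{-3/2}n^{-1},
\]
which is as small as we wish.

Let $\varphi$ be driven by $e^{t\Delta}g+R$. On $[0,\tau']$ we apply \eqref{att} with the remainder $R+e^{t\Delta}g_n$, at an extra cost of at most $c_\Omega\eta'\|g_n\|$. On $[\tau',\tau]$ we apply \eqref{step} with the remainder $R+e^{t\Delta}g'$, at an extra cost of at most $c_\Omega\eta'$. With our order of choices, $e^{-I}$ is arbitrarily close to $q$, and all the errors are arbitrarily small, uniformly in $R$ and $\varphi$.

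So every number larger than $qD+(1-q)c_1\eps$ is attainable. This implies $D_*\le c_1\eps$. As $c_1$ depends only on $\Omega$, we conclude that $D_*=0$.
\end{proof}

\begin{proposition}\label{reach}
For all $y,y_1\in X$ and $T,\eps>0$ there is $h\in\cH_T$ with $\|S_T(y,h)-y_1\|_X<\eps$.
\end{proposition}

\begin{proof}
We may assume that $y_1=(\kappa_1,\psi)$ with $\psi\in K_{\rm reg}$. Constants may depend on $y_1$, but not on the initial state or on $h$. Write $\kappa=E+\widetilde\kappa$, where $\partial_tE-\Delta E=\partial_th$ and $E(0)=\kappa(0)$. Then
\begin{equation}\label{rem}
\partial_t\widetilde\kappa-\Delta\widetilde\kappa=-\ell\Delta\varphi+f^*-\rho\sigma,\qquad\widetilde\kappa(0)=0.
\end{equation}
We have $|m(\widetilde\kappa)|\le Ct$. Testing by $\cN(\widetilde\kappa-m(\widetilde\kappa))$ and using $|\varphi|\le1$ and $\|\sigma\|\le1$, we get
\begin{equation}\label{rem2}
\|\widetilde\kappa(t)\|_*^2+\int_0^t\|\widetilde\kappa\|^2\le Ct\qquad\text{for }t\le1.
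\end{equation}

Let $0<\eta\le s$ be small, and take $(\tau,g)$ from Lemma \ref{pulse} with $D=s^2/2$. The heat equation is approximately controllable from $\omega$ in any time, by duality and the spatial analyticity of its solutions. So \eqref{h4} provides $h$, constant after time $\eta$, with
\[
\|E(\eta)-\kappa_1-g/\gamma\|\le\eta.
\]
On $[\eta,\eta+\tau]$ the phase is driven by $e^{(t-\eta)\Delta}g+R$, with $\|R\|\le C(1+\|\widetilde\kappa\|)$. By \eqref{att} and \eqref{rem2}, at time $\eta+\tau$ we have
\[
\|\varphi-\psi\|_*^2\le s^2/2+C\eta,\qquad\|\kappa-\kappa_1\|_*^2\le C\eta.
\]
We fix $\eta$ so that both quantities are at most $s^2$.

Now we restart the clock and the decomposition, and wait for a time $s$ with no input. Then $\|E(t)-e^{t\Delta}\kappa_1\|\le Cst^{-1/2}$, so that $\int_0^s\|\kappa\|\le Cs$ by \eqref{rem2}. From \eqref{evi} with $v=\psi$ we get
\[
\|\varphi(s)-\psi\|_*^2+\int_0^s\|\nabla\varphi\|^2\le Cs.
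\]
Testing \eqref{rem} by $\widetilde\kappa$ then gives $\|\widetilde\kappa(s)\|^2\le Cs$.

Thus, from any state and in a time at most $3s$, we come within $C\sqrt s+\|e^{s\Delta}\kappa_1-\kappa_1\|$ of $y_1$. We start this procedure at time $T-3s$ and use no input before or after it. For small $s$, the assertion follows from \eqref{cd} and the continuity of $t\mapsto S_t(y_1,0)$.
\end{proof}

\begin{corollary}\label{irr}
Let $B\subset X$ be bounded and let $O\subseteq X$ be open and nonempty. There is $p>0$ such that $P_1^N(y,O)\ge p$ for all $y\in B$, provided $N\le\infty$ is larger than a number depending on $B$ and $O$.
\end{corollary}

\begin{proof}
Let $O$ contain the ball of radius $2\eps$ around $y_1$. The set $S_{1/2}(B,0)$ is relatively compact. By Proposition \ref{reach} and \eqref{cd}, there are finitely many $h_i\in\cH_1$, vanishing on $[0,1/2]$, such that each $y\in B$ satisfies $\|S_1(y,h_i)-y_1\|_X<\eps$ for some $i$. By \eqref{cd}, $S_1(y,w)\in O$ for all $w$ in a ball around this $h_i$ whose radius does not depend on $y$. We conclude by \eqref{port}.
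\end{proof}

\section{Mixing - Unique continuation}
In this section $\Delta$ acts on distributions, and no boundary condition is involved.

\begin{lemma}\label{carl}
Let $k\ge1$ and $\phi(x)=x_1+125kx_1^2-k|x|^2$. Let $U$ be a ball centred at $0$ on which $|\nabla\phi-e_1|\le1/2$, and write $\|v\|_\tau=\|e^{\tau\phi}v\|_{L^2(U)}$. There is $C$ such that the following holds for all large $\tau$, uniformly for $z\in\mathbb C$ with $|\operatorname{Re}z|\le|\operatorname{Im}z|$. If $v,F,G\in L^2$ have compact support in $U$, then
\begin{align}
(\Delta+z)v=F\quad&\Longrightarrow\quad\tau^{3/2}\|v\|_\tau+\tau^{-1/2}\|\Delta v\|_\tau\le C\|F\|_\tau,\label{c2}\\
(\Delta^2-z^2)v=\Delta G+F\quad&\Longrightarrow\quad\tau^{3/2}\|v\|_\tau\le C\big(\|G\|_\tau+\|F\|_\tau\big).\label{c4}
\end{align}
\end{lemma}

\begin{proof}
In \eqref{c2} we have $v\in H^2$. With $u=e^{\tau\phi}v$, write $e^{\tau\phi}F=\mathsf Su+\mathsf Au$, where
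\[
\mathsf S=\Delta+\tau^2|\nabla\phi|^2+\operatorname{Re}z,\qquad\mathsf A=-2\tau\nabla\phi\cdot\nabla-\tau\Delta\phi+i\operatorname{Im}z.
\]
Since $\phi$ is quadratic, integration by parts gives
\begin{align*}
2\operatorname{Re}(\mathsf Su,\mathsf Au)&=4\tau\int D^2\phi(\nabla u,\nabla\bar u)+4\tau^3\int D^2\phi(\nabla\phi,\nabla\phi)|u|^2\\
&\ge-8k\tau\|\nabla u\|^2+218k\tau^3\|u\|^2 .
\end{align*}
Let $E=\|\mathsf Su\|+\|\mathsf Au\|$ and $\tau\ge|\Delta\phi|$. The formula for $\mathsf A$ bounds $|\operatorname{Im}z|\,\|u\|$, and hence $|\operatorname{Re}z|\,\|u\|$. The formula for $\mathsf S$ then gives
\[
\|\Delta u\|\le E+4\tau\|\nabla u\|+5\tau^2\|u\|.
\]
As $\|\nabla u\|^2\le\|\Delta u\|\,\|u\|$, we infer $\|\nabla u\|^2\le\tau^{-2}E^2+27\tau^2\|u\|^2$. Therefore
\[
\|F\|_\tau^2\ge\Big(\frac12-\frac{8k}\tau\Big)E^2+2k\tau^3\|u\|^2.
\]
Together with the bounds for $\nabla u$ and $\Delta u$, this proves \eqref{c2}.

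For \eqref{c4}, put $v_\pm=\Delta v\pm zv-G$. These functions have compact support and solve $(\Delta\mp z)v_\pm=F\pm zG$. So \eqref{c2} gives $\tau^{3/2}\|v_\pm\|_\tau\le C(\|F\|_\tau+|z|\,\|G\|_\tau)$. If $|z|\ge1$, we use $v=(v_+-v_-)/(2z)$. If $|z|<1$, we apply \eqref{c2} to $(\Delta+z)v=v_++G$.
\end{proof}

\begin{proposition}\label{ucp}
Let $I$ be an open interval. Let $p\in L^2_{\rm loc}(I;H^2(\Omega))$ and $q\in L^2_{\rm loc}(I;V)$ satisfy, in $\Omega\times I$,
\[
\partial_tp-\Delta p=F,\qquad\partial_tq+\nu\Delta^2q=\Delta G,\qquad|F|\le C(|p|+|q|),\qquad|G|\le C(|q|+|\Delta p|).
\]
If $p=q=0$ in $\omega\times I$, then $p=q=0$ in $\Omega\times I$.
\end{proposition}

\begin{proof}
Let $\Omega'$ be the largest open set with $p=q=0$ in $\Omega'\times I$, and suppose $\Omega'\ne\Omega$. Then some ball in $\Omega'$ has a boundary point in $\Omega\setminus\Omega'$. We choose coordinates in which this point is $0$ and the ball is $\{2Rx_1>|x|^2\}$. We apply Lemma \ref{carl} with $k=1+1/R$ and with a ball $U\Subset\Omega$ of radius $r\le1/(125k)$. In $U\setminus\Omega'$ we then have $\phi\le2x_1^+-k|x|^2\le-|x|^2$. Set $\delta=r^2/8$.

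Fix $t_0\in I$. Let $\zeta=\zeta_1(x)\zeta_2(t)\in C_c^\infty(U\times I)$, with $\zeta_1=1$ for $|x|\le r/2$ and $\zeta_2=1$ near $t_0$. Put $\Phi=\phi(x)-\lambda(t-t_0)^2$. For $\lambda$ large, the commutators arising in the equations for $\zeta p$ and $\zeta q$ are supported in $\{\Phi\le-2\delta\}$.

The commutator for $\zeta p$ belongs to $L^2$. The one for $\zeta q$,
\[
\mathcal R=(\partial_t+\nu\Delta^2)(\zeta q)-\Delta(\zeta G),
\]
belongs to $L^2(I;H^{-2})$. Convolving it in $x$ with a fundamental solution of $\Delta$, cut off close to the origin, we can write $\mathcal R=\Delta G_1+F_1$. Here $G_1,F_1\in L^2$ have compact support in $(U\times I)\cap\{\Phi\le-\delta\}$.

We multiply $\zeta p$ and $\zeta q$ by $e^{-\tau\lambda(t-t_0)^2}$ and take the Fourier transform in $t$, with dual variable $s$. We apply \eqref{c2} with $z=-is$ and \eqref{c4} with $z^2=-is/\nu$. Writing now $\|\cdot\|_\tau$ for the norm of $L^2(U\times I)$ with the weight $e^{\tau\Phi}$, we obtain by Plancherel's theorem
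\begin{align*}
\tau^{3/2}\|\zeta p\|_\tau+\tau^{-1/2}\|\Delta(\zeta p)\|_\tau&\le C\big(\tau\|\zeta p\|_\tau+\|\zeta q\|_\tau+e^{-\tau\delta}\big),\\
\tau^{3/2}\|\zeta q\|_\tau&\le C\big(\tau\|\zeta q\|_\tau+\|\Delta(\zeta p)\|_\tau+e^{-\tau\delta}\big).
\end{align*}
For large $\tau$, the first line gives $\|\Delta(\zeta p)\|_\tau\le C\tau^{1/2}(\|\zeta q\|_\tau+e^{-\tau\delta})$. Inserting this in the second, we conclude that $\|\zeta p\|_\tau+\|\zeta q\|_\tau\le Ce^{-\tau\delta}$.

Letting $\tau\to\infty$, we see that $p$ and $q$ vanish near $U'\times\{t_0\}$, where $U'=\{|x|<r/2,\ \phi>-\delta\}$. The neighbourhood $U'$ of $0$ does not depend on $t_0$. So $0\in\Omega'$, a contradiction.
\end{proof}

\section{Mixing - Coupling of nearby solutions}
\paragraph{A window of regularity.}
Let $\cD$ be the domain of $(I-\Delta)^{7/8}$ in $H$. As $d\le3$, it is compactly embedded in $C(\overline\Omega)$. Moreover, $\|v\|_{\cD}\le C\|v\|_*^{1/12}\|v\|_W^{11/12}$. We fix $r_0>0$ such that $\varphi$ takes its values in $I_0$ whenever $\|\varphi-m_0\|_{\cD}\le3r_0$.

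\begin{lemma}\label{window}
There are $\tau_0,\eps_0>0$, a point $y^\circ\in X$ and a compact set $\cK\subset X$ with the following properties, where $G_0=\{w\in\cC_{\tau_0}:\|w\|_{\cC}<\eps_0\}$.
\begin{enumerate}
\item[(a)] If $\|y-y^\circ\|_X<2\eps_0$ and $w\in G_0$, then $S_{\tau_0}(y,w)\in\cK$.
\item[(b)] If $y\in\cK$ and $w\in G_0$, then $1\le\|\kappa\|\le4$ and $\|\varphi-m_0\|_{\cD}\le3r_0$ on $[0,\tau_0]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a solution with $\|\kappa\|\le4$ on $[s,t]\subseteq[0,1]$ and $\varphi(s)\in\cD$. Let $F_0$ be a bounded Lipschitz extension of $(\beta+\pi)|_{I_0}$. With the same $\chi$, let $\widetilde\varphi$ solve
\[
\partial_t\widetilde\varphi=\Delta\big(-\nu\Delta\widetilde\varphi+F_0(\widetilde\varphi)-\gamma\chi\big),\qquad\widetilde\varphi(s)=\varphi(s).
\]
The operator $\Delta e^{-\nu t\Delta^2}:H\to\cD$ has norm at most $Ct^{-15/16}$. By Duhamel's formula,
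\begin{equation}\label{duh}
\|\widetilde\varphi(t)-m_0\|_{\cD}\le\|\varphi(s)-m_0\|_{\cD}+C_1(t-s)^{1/16}.
\end{equation}
As long as the right-hand side is at most $3r_0$, $\widetilde\varphi$ solves \eqref{p2} with the given $\chi$. By monotonicity it then coincides with $\varphi$.

Let $y^\circ$ have phase $m_0$ and a first component of norm $5/2$, and write $(\kappa^\circ,\varphi^\circ)(t)=S_t(y^\circ,0)$. Choose $\tau_0\le1/2$ such that $C_1(2\tau_0)^{1/16}\le r_0$ and $2\le\|\kappa^\circ\|\le3$ on $[0,2\tau_0]$. Then $\|\varphi^\circ-m_0\|_{\cD}\le r_0$ on this interval.

Suppose that $\|y-y^\circ\|_X<2\eps_0$ and that $w\in\cC_{2\tau_0}$ has norm less than $2\eps_0$. For small $\eps_0$, \eqref{cd} gives $1\le\|\kappa\|\le4$. By \eqref{cd}, \eqref{e2} and interpolation, $\varphi-\varphi^\circ$ is small in $L^2(0,\tau_0;\cD)$. So $\|\varphi(s)-m_0\|_{\cD}\le2r_0$ for some $s<\tau_0$, and \eqref{duh} gives $\|\varphi-m_0\|_{\cD}\le3r_0$ on $[\tau_0,2\tau_0]$.

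We define $\cK$ as the closure of the set of states in (a). It is compact by Theorem \ref{T1}. Property (b) follows by concatenating paths and passing to the limit.
\end{proof}

\paragraph{The linearized system.}
Let $\mathbb H=H\times V_0^*$, with the norm $\|\cdot\|_X$, and let $\mathbb V=V\times V_0$. For $a\in L^\infty(\Omega\times(0,\tau_0))$ and $M\in C([0,\tau_0];\mathcal L(H))$, consider
\begin{equation}\label{lin}
\partial_tk=\Delta k-\ell\Delta z-Mk+\partial_th,\qquad\partial_tz=\Delta(-\nu\Delta z+az-\gamma k).
\end{equation}
In the triple $\mathbb V\subset\mathbb H\subset\mathbb V'$, this system corresponds to the form
\begin{equation}\label{form}
(\nabla k-\ell\nabla z,\nabla p)+(Mk,p)+\ell^2(\nabla z,\nabla q)+c_0(az-\gamma k,q).
\end{equation}
The form is continuous on $\mathbb V$, and coercive up to a multiple of the inner product of $\mathbb H$. So \eqref{lin} is well posed. We write its solution at time $\tau_0$ as $J\eta+Lh$, where $\eta\in\mathbb H$ is the initial value and $h\in\cH_{\tau_0}$.

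By the energy estimate, $J$ and $L$ depend continuously in operator norm on $(a,M)$, if $h$ is measured by $\|\partial_th\|_{L^2(0,\tau_0;H)}$. Moreover, $J$ is compact. Indeed, if $\eta_n\rightharpoonup0$ and $h=0$, the solutions tend to $0$ in $L^2(0,\tau_0;\mathbb H)$ by the Aubin--Lions lemma, and hence at time $\tau_0$ by the energy estimate.

The linearization along a solution as in Lemma \ref{window}(b) has the coefficients
\begin{equation}\label{coef}
a=\gamma\ell+(\beta+\pi)'(\varphi),\qquad Mk=\frac\rho{\|\kappa\|}\,k-\frac{\rho\,(\kappa,k)}{\|\kappa\|^3}\,\kappa.
\end{equation}
By \eqref{h4}, we can fix $\phi_1,\phi_2\in C_c^\infty(\omega)$ such that $(w^\infty,\phi_1)$ and $(w^\infty,\phi_2)$ are independent standard Brownian motions. We call $w\in\cC_{\tau_0}$ \emph{rough} if, on every dyadic subinterval $I$ of $[0,\tau_0]$, the quadratic covariation of $(w,\phi_i)$ and $(w,\phi_j)$ along dyadic partitions is $\delta_{ij}|I|$. Then $\sW_\infty$-almost every path is rough.

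\begin{lemma}\label{dense}
If $y\in\cK$ and $w\in G_0$ is rough, the operator $L$ associated with \eqref{coef} has dense range in $\mathbb H$.
\end{lemma}

\begin{proof}
Take a vector orthogonal to the range, and let $(p,q)\in C([0,\tau_0];\mathbb H)\cap L^2(0,\tau_0;\mathbb V)$ be the solution of the adjoint problem with this final value. Then $\int_0^{\tau_0}(\partial_th,p)\,dt=0$ for all $h\in\cH_{\tau_0}$. By \eqref{h4}, $p=0$ in $\omega\times(0,\tau_0)$. From \eqref{form}, with $z=-\Delta\phi$ and $\phi\in C_c^\infty(\Omega)$, we find in the sense of distributions
\begin{equation}\label{adj}
-\partial_tp-\Delta p+\frac\rho{\|\kappa\|}\,p=c_0\gamma q+\vartheta\kappa,\qquad-\partial_tq+\nu\Delta^2q=\Delta\Big(aq+\frac\ell{c_0}\Delta p\Big).
\end{equation}
Here $\vartheta=\rho(\kappa,p)/\|\kappa\|^3$ is a continuous function of time. By parabolic regularity, $p\in L^2_{\rm loc}(0,\tau_0;W)$.

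We claim that $\vartheta=0$. Put $X_i=(\kappa,\phi_i)$. The first equation gives $\vartheta X_i=-c_0\gamma(q,\phi_i)$, and by the second these functions are absolutely continuous. By \eqref{p1}, $X_i-(w,\phi_i)$ is absolutely continuous too, so that $d[X_i,X_j]=\delta_{ij}\,dt$. In particular, $X_1$ does not vanish identically on any interval.

If $\vartheta\not\equiv0$, there is thus a closed dyadic interval on which $\vartheta X_1$ has no zero. There $X_2=rX_1$, where $r=(\vartheta X_2)/(\vartheta X_1)$ is absolutely continuous. It follows that $d[X_2,X_2]=r^2\,dt$ and $d[X_1,X_2]=r\,dt$. So $r^2=1$ and $r=0$, which is absurd.

Hence $\vartheta=0$, and $q=0$ in $\omega\times(0,\tau_0)$ by \eqref{adj}. After reversing time, Proposition \ref{ucp} gives $p=q=0$.
\end{proof}

\paragraph{The coupling.}
We set $p_0=\sW_\infty(G_0)/2>0$. It is essential that this number does not depend on the factor $\theta$ below.

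\begin{lemma}\label{coup}
For every $\theta>0$ there are $\delta_\theta,C_\theta>0$ and $N_\theta\in\mathbb N$ with the following property. Let $N_\theta\le N\le\infty$, and let $y,y'\in\cK$ with $\|y-y'\|_X\le\delta_\theta$. There are random paths $w,w'\in\cC_{\tau_0}$ and an event $\mathcal E$ of probability at least $p_0$, depending measurably on $(y,y')$, such that:
\begin{enumerate}
\item[(a)] $w$ has law $\sW_N$, and the law of $w'$ is within $C_\theta\|y-y'\|_X$ of $\sW_N$ in total variation;
\item[(b)] $w'=w$ outside $\mathcal E$;
\item[(c)] on $\mathcal E$ we have $w,w'\in G_0$ and $\|S_{\tau_0}(y,w)-S_{\tau_0}(y',w')\|_X\le\theta\|y-y'\|_X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\bar y\in\cK$ and a rough path $\bar w\in G_0$, and let $J,L$ correspond to the linearization at $(\bar y,\bar w)$. Since $J$ is compact and $L$ has dense range, there is a bounded linear map $R:\mathbb H\to\cH_{\tau_0}$ of finite rank with $\|J+LR\|\le\theta/2$.

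Let $y,y'\in\cK$ be within $r$ of $\bar y$, let $\|w-\bar w\|_{\cC}<r$, and put $h=R(y'-y)$. For small $r$, both $w$ and $w+h$ belong to $G_0$. As $r\to0$, the solutions with data $(y,w)$ and $(y',w+h)$ converge in $C([0,\tau_0];X)$ to the solution with data $(\bar y,\bar w)$. Their phases are bounded in $\cD$, so they converge uniformly.

The difference of the two solutions satisfies \eqref{lin}, with the coefficients \eqref{coef} averaged over the segment that joins them. These averages converge uniformly to the coefficients at $(\bar y,\bar w)$. Hence there is $r=r(\bar y,\bar w)>0$ for which the conclusion of (c) holds with $w'=w+h$.

We keep $\bar y$ fixed. The balls with centre $\bar w$ and radius $r(\bar y,\bar w)/2$ cover $G_0$ up to a null set. As $\cC_{\tau_0}$ is separable, finitely many of them, with data $\bar w_i,r_i,R_i$, have a union $G_1$ with $\sW_\infty(G_1)>p_0$. For large $N$ we have $\sW_N(G_1)\ge p_0$, and the ranges of the $R_i$ involve only $b_1,\dots,b_N$. Choose Lipschitz functions $\eta_i\ge0$, vanishing where $\|w-\bar w_i\|_{\cC}\ge r_i$, with $\sum_i\eta_i\le1$ everywhere and $\sum_i\eta_i=1$ on $G_1$.

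Let $y,y'\in\cK$ be within $\min_ir_i$ of $\bar y$, and put $h_i=R_i(y'-y)$. We draw $w$ with law $\sW_N$. With conditional probability $\eta_i(w)$ we select the index $i$ and set $w'=w+h_i$. If no index is selected, we set $w'=w$. Let $\mathcal E$ be the event that an index is selected. It has probability at least $p_0$, and (b) and (c) hold. Moreover,
\[
\operatorname{Law}(w')-\sW_N=\sum_i\big[(\eta_i\sW_N)(\cdot-h_i)-\eta_i\sW_N\big].
\]
The $i$-th term has total variation at most
\[
\operatorname{Lip}(\eta_i)\,\|h_i\|_{\cC}+\|\sW_N(\cdot-h_i)-\sW_N\|_{TV}.
\]
Write $h_i=\sum_jh_{ij}b_j$. By the Cameron--Martin theorem and Pinsker's inequality, the last norm is at most $(\sum_j\|h_{ij}'\|_{L^2}^2)^{1/2}$. As $R_i$ has finite rank, (a) follows, with a constant independent of $N$.

Finally, we cover $\cK$ by finitely many of these neighbourhoods of points $\bar y$, and take $\delta_\theta$ smaller than a Lebesgue number of the cover. Using the first neighbourhood that contains both $y$ and $y'$ makes the construction measurable.
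\end{proof}

\section{Mixing - Conclusion of the proof}
We now prove Theorem \ref{T2}(i). Let $T=1+2\tau_0$ and $P=P_T^N$. By \eqref{cd}, the maps $S_t(\cdot,w)$ with $t\le T$ have a common Lipschitz constant $L_0\ge1$. We shall require $N$ to be large a finite number of times, and no constant will depend on $N$.

Put $\cU(y,y')=\cV(y)+\cV(y')$. By \eqref{lyap}, we can fix $\lambda\in(0,1)$ and $R\ge2\sup\{\cV:\|\kappa\|\le4\}$ such that
\begin{equation}\label{drift}
P\cV(y)+P\cV(y')\le\lambda\max\{\cU(y,y'),R\}.
\end{equation}
The set $B=\{\cV\le R\}$ is bounded.

\paragraph{A coupling on $[0,T]$.}
Let $y,y'\in B$ and $r=\|y-y'\|_X$, and assume $L_0r<\min\{\eps_0,\delta_\theta\}$. We use the same noise for both solutions up to time $1+\tau_0$. If both states then belong to $\cK$, we continue with the pair of paths of Lemma \ref{coup}. Otherwise we keep using the same noise.

This gives final states $Y,Y'$. The law of $Y$ is $P(y,\cdot)$, and the law of $Y'$ is within $C_\theta L_0r$ of $P(y',\cdot)$ in total variation. Let $\mathcal E$ be the event that Lemma \ref{coup} is used and its event occurs. On $\mathcal E$ we have $\|Y-Y'\|_X\le\theta L_0r$ and $\cU(Y,Y')\le R$. Outside $\mathcal E$ the two noises coincide.

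We apply Corollary \ref{irr} to the ball of radius $\eps_0$ around $y^\circ$, and then Lemma \ref{window}(a) and \eqref{port}. We find that, for large $N$, $\mathcal E$ has probability at least some $p>0$ which does not depend on $\theta$.

\paragraph{A contracting distance.}
For $\alpha,\delta\in(0,1]$ and $\eps_1=p/(4R)$, we set
\[
\sd(y,y')=\min\Big\{1,\ \Big(\frac{\|y-y'\|_X}\delta\Big)^\alpha\big(1+\eps_1\cU(y,y')\big)\Big\}.
\]
Let $\sd_P(y,y')$ be the infimum of $\E\sd$ over all couplings of $P(y,\cdot)$ and $P(y',\cdot)$. Suppose that $\sd(y,y')<1$, so that $r=\|y-y'\|_X<\delta$.

If $\cU\ge R$, we use the same noise throughout, and \eqref{drift} gives
\[
\sd_P\le L_0^\alpha\,\frac{1+\eps_1\lambda R}{1+\eps_1R}\,\sd.
\]
If $\cU\le R$, we use the pair $(Y,Y')$ above, which is available when $\delta$ is small. By the gluing lemma, we can change $Y'$ on an event of probability at most $C_\theta L_0r$ so that it has the law $P(y',\cdot)$. Treating $\mathcal E$ and its complement separately, and using \eqref{drift}, we get
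\begin{align*}
\sd_P&\le\Big(\frac r\delta\Big)^\alpha\Big[L_0^\alpha(1-p+\eps_1R)+2(\theta L_0)^\alpha\Big]+C_\theta L_0r\\
&\le\Big[L_0^\alpha\Big(1-\frac{3p}4\Big)+2(\theta L_0)^\alpha+C_\theta L_0\delta\Big]\sd.
\end{align*}
We choose $\alpha$, then $\theta$, and then $\delta$, so small that the factors in both cases are less than $1$.

Next, let $O\subset X$ be an open ball so small that $\sd\le1/2$ on $O\times O$. Corollary \ref{irr} and the independent coupling give $\sd_P\le1-p_1^2/2$ on $B\times B$, for some $p_1>0$ and all large $N$. We have thus found $N_*$ and $q_1<1$ such that, for $N_*\le N\le\infty$,
\begin{equation}\label{contr}
\sd_P\le\sd\quad\text{on }X\times X,\qquad\sd_P\le q_1\sd\quad\text{where }\cU\le R.
\end{equation}

\paragraph{Conclusion of the proof.}
We finish as in \cite[Theorem 4.8]{HMS}. Choose $\eps_2>0$ with $q_1(1+\eps_2R)<1$, and put $\widetilde\sd=(\sd\,(1+\eps_2\cU))^{1/2}$. Let $F$ be bounded, with $|F(y)-F(y')|\le\widetilde\sd(y,y')$ for all $y,y'$. By the Cauchy--Schwarz inequality, \eqref{drift} and \eqref{contr},
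\[
|PF(y)-PF(y')|^2\le\sd_P\,\big(1+\eps_2\lambda\max\{\cU,R\}\big)\le q_2^2\,\widetilde\sd(y,y')^2,
\]
where
\[
q_2^2=\max\Big\{q_1(1+\eps_2R),\ \frac{1+\eps_2\lambda R}{1+\eps_2R}\Big\}<1.
\]
Since $\min\{1,\|y-y'\|_X\}\le\widetilde\sd\le C\cU$, iteration gives
\[
|P^nF(y)-P^nF(y')|\le Cq_2^n\,\cU(y,y')\,\|F\|_L
\]
for every bounded Lipschitz function $F$. For $t=nT+s$ with $0\le s<T$, we apply this to $P_s^NF$, whose norm is at most $L_0\|F\|_L$. We integrate in $y'$ with respect to an invariant measure and use \eqref{mom}. This proves \eqref{mix}, which in turn implies uniqueness. \qed

\section{Critical gain and sliding mode}
We begin with an observation valid for all $\rho$ and $N$. Let $\phi=b_1-m(b_1)\ne0$. The process $(\kappa,\phi)$ is a continuous semimartingale whose quadratic variation is a positive multiple of $t$. By the occupation times formula, it vanishes only on a null set of times. Therefore
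\begin{equation}\label{nonc}
\text{almost surely, $\kappa(t)$ is not constant in $\Omega$ for almost every $t$.}
\end{equation}

\paragraph{Proof of Theorem \ref{T2}(ii).}
Let $0<\rho\le\rho_*$. We treat the case $m(f)>0$, the other being symmetric. Suppose that a stationary solution exists. From \eqref{p1},
\[
\frac{m(\kappa(t))-m(\kappa(0))-m(w^N(t))}t=\frac1t\int_0^t\big(m(f)-\rho\,m(\sigma)\big)\,ds.
\]
As $t\to\infty$, the left-hand side tends to $0$ in probability. The integrand on the right is bounded and, by stationarity, has constant expectation. This expectation must then be zero.

On the other hand, \eqref{nonc} and the Cauchy--Schwarz inequality give $m(\sigma)<|\Omega|^{-1/2}$ almost everywhere. So the integrand is strictly positive, a contradiction. \qed

\paragraph{Proof of Theorem \ref{T3}.}
If $O$ is open and nonempty, then $\fm_\rho(O)=\int P_1^\infty(y,O)\,\fm_\rho(dy)>0$ by Corollary \ref{irr}. By \eqref{nonc}, $\fm_\rho(\{\kappa=0\})=0$.

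Now let $\rho\ge\rho_*+1$ and consider the stationary solution. From \eqref{mom}, \eqref{e3} and \eqref{e2}, we have, uniformly in $\rho$,
\[
\E\|\kappa\|^3+(\rho-\rho_*)\E\|\kappa\|+\E\|\nabla\kappa\|^2+\E\|\varphi\|_W^2\le C.
\]
In particular $\E\|\kappa\|^2\le(\E\|\kappa\|\;\E\|\kappa\|^3)^{1/2}\to0$ as $\rho\to\infty$. We apply It\^o's formula to $\|\nabla\kappa\|^2$. Since $(\sigma,\Delta\kappa)\le0$, stationarity gives
\[
\E\|\Delta\kappa\|^2\le\E(\ell\Delta\varphi-f^*,\Delta\kappa)+\frac12\sum_{j\ge1}\|\nabla b_j\|^2.
\]
So $\E\|\Delta\kappa\|^2\le C$, and $\E\|\nabla\kappa\|^2\le(\E\|\kappa\|^2\;\E\|\Delta\kappa\|^2)^{1/2}\to0$. Finally, taking expectations in \eqref{ito}, we get
\[
\rho\,\E\|\kappa\|=\frac12\sum_{j\ge1}\|b_j\|^2-\E\|\nabla\kappa\|^2+\ell\,\E(\nabla\varphi,\nabla\kappa)+\E(f^*,\kappa).
\]
The last three terms tend to zero, and \eqref{asy} follows. \qed

\begin{thebibliography}{99}
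\bibitem{ABDK} F. Ammar Khodja, A. Benabdallah, C. Dupaix and I. Kostin, Controllability to the trajectories of phase-field models by one control force, SIAM J. Control Optim. \textbf{42} (2003), 1661--1680.

\bibitem{BCGMR} V. Barbu, P. Colli, G. Gilardi, G. Marinoschi and E. Rocca, Sliding mode control for a nonlinear phase-field system, SIAM J. Control Optim. \textbf{55} (2017), 2108--2133.

\bibitem{Bre} H. Brezis, ``Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert'', North-Holland, Amsterdam, 1973.

\bibitem{BKS} O. Butkovsky, A. Kulik and M. Scheutzow, Generalized couplings and ergodic rates for SPDEs and other Markov models, Ann. Appl. Probab. \textbf{30} (2020), 1--39.

\bibitem{Cag} G. Caginalp, Conserved-phase field system: implications for kinetic undercooling, Phys. Rev. B \textbf{38} (1988), 789--791.

\bibitem{CiMu} D. Cioranescu and F. Murat, A strange term coming from nowhere, in ``Topics in the mathematical modelling of composite materials'', Birkh\"auser, Boston, 1997, 45--93.

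\bibitem{CGM} P. Colli, G. Gilardi and G. Marinoschi, Solvability and sliding mode control for the viscous Cahn--Hilliard system with a possibly singular potential, arXiv:2004.00982.

\bibitem{CM} P. Colli and D. Manini, Sliding mode control for a generalization of the Caginalp phase-field system, arXiv:1911.01481.

\bibitem{Col} M. Colturato, On a class of conserved phase field systems with a maximal monotone perturbation, Appl. Math. Optim. \textbf{78} (2018), 545--585; arXiv:1609.00127.

\bibitem{DG} A. Debussche and L. Gouden\`ege, Stochastic Cahn--Hilliard equation with double singular nonlinearities and two reflections, SIAM J. Math. Anal. \textbf{43} (2011), 1473--1494.

\bibitem{DZ} A. Debussche and L. Zambotti, Conservative stochastic Cahn--Hilliard equation with reflection, Ann. Probab. \textbf{35} (2007), 1706--1739.

\bibitem{FGRT} J. F\"oldes, N. Glatt-Holtz, G. Richards and E. Thomann, Ergodic and mixing properties of the Boussinesq equations with a degenerate random forcing, J. Funct. Anal. \textbf{269} (2015), 2427--2504.

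\bibitem{GP} M. Gonz\'alez-Burgos and R. P\'erez-Garc\'ia, Controllability results for some nonlinear coupled parabolic systems by one control force, Asymptot. Anal. \textbf{46} (2006), 123--162.

\bibitem{GM} L. Gouden\`ege and L. Manca, Asymptotic properties of stochastic Cahn--Hilliard equation with singular nonlinearity and degenerate noise, Stochastic Process. Appl. \textbf{125} (2015), 3785--3800.

\bibitem{Hai} M. Hairer, Exponential mixing properties of stochastic PDEs through asymptotic coupling, Probab. Theory Related Fields \textbf{124} (2002), 345--380.

\bibitem{HM} M. Hairer and J. C. Mattingly, Ergodicity of the 2D Navier--Stokes equations with degenerate stochastic forcing, Ann. of Math. \textbf{164} (2006), 993--1032.

\bibitem{HMS} M. Hairer, J. C. Mattingly and M. Scheutzow, Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations, Probab. Theory Related Fields \textbf{149} (2011), 223--259.

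\bibitem{HMT} V. Hern\'andez-Santamar\'ia, S. Majumdar and L. de Teresa, Global controllability of the Cahn--Hilliard equation, arXiv:2512.12562.

\bibitem{KNS} S. Kuksin, V. Nersesyan and A. Shirikyan, Exponential mixing for a class of dissipative PDEs with bounded degenerate noise, Geom. Funct. Anal. \textbf{30} (2020), 126--187.

\bibitem{LR} J. Le Rousseau and L. Robbiano, Spectral inequality and resolvent estimate for the bi-Laplace operator, J. Eur. Math. Soc. \textbf{22} (2020), 1003--1094.

\bibitem{LiRo} W. Liu and M. R\"ockner, ``Stochastic partial differential equations: an introduction'', Springer, Cham, 2015.

\bibitem{LXZ} Z. Liu, S. Xiang and Z. Zhang, Exponential mixing for the stochastic Allen--Cahn equation with localized white noise, arXiv:2605.06009.

\bibitem{MP} J. C. Mattingly and \'E. Pardoux, Malliavin calculus for the stochastic 2D Navier--Stokes equation, Comm. Pure Appl. Math. \textbf{59} (2006), 1742--1790.

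\bibitem{Shi} A. Shirikyan, Control and mixing for 2D Navier--Stokes equations with space-time localised noise, Ann. Sci. \'Ec. Norm. Sup\'er. \textbf{48} (2015), 253--280.
\end{thebibliography}
\end{document}
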